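# MINIMAX RATES FOR HETEROGENEOUS INSTRUMENTED PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneous instrumented principal component analysis (HeterIPCA) learns intercepts and loadings from $n$ linked assets over $T$ dates with a structured graph convolutional network (SGCN). For $p$-smooth parameter functions of $d$ variables, the existing squared-error bound is $T^{-p/(p+d)}\log^7T\,\log(nT)$, which worsens as assets are added. We determine the optimal joint dependence on $n$ and $T$. If $m$ of the $d$ variables are public instruments shared by all assets, and $\kappa\in[1,n]$ measures cross-sectional dependence, the minimax risk has exact order

$$(nT/\kappa)^{-2p/(2p+d)}+T^{-\min\{1,\,2p/m\}}.$$

An SGCN with one finite-difference constraint attains this rate on every graph. There is no logarithmic factor, even in the critical case $m=2p$. For arbitrarily dependent instruments the same formula holds with $d$ in place of $m$, up to one logarithm when $d=2p$.

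## 1 INTRODUCTION

Instrumented principal component analysis (Kelly et al., 2019) makes factor loadings linear in observed characteristics. HeterIPCA (Anonymous, 2026) replaces the linear map with an SGCN that takes asset-level instruments $Z_t$ and public instruments $Y_t$ as inputs. The main estimation result of that paper, its Theorem 2, is the high-probability bound

$$\|\hat\theta-\theta^*\|^2\lesssim T^{-\frac p{p+d}}\log^7T\,\log(nT)+\frac{\log\log T}{T},\tag{1}$$

in both the population and the empirical norm.

The exponent in (1) is not optimal. More importantly, (1) treats a cross-section of thousands of assets as one observation. A sharp bound has to overcome three difficulties:

1. **Message passing couples the assets.** A single asset can affect every output of the network.
2. **Public instruments are observed only $T$ times.** More assets reduce the noise at those $T$ values but reveal no new ones.
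3. **The law of the public instruments is arbitrary.** Without a density lower bound, entropy arguments lose a logarithm at the critical smoothness.

Our contributions are as follows.

1. We prove the **two-term rate** in the abstract, with constants independent of $n$ and the graph (Theorem 3). Even in the worst case $\kappa=n$ it gives $T^{-2p/(2p+d)}$, improving the exponent in (1) and removing its logarithms.
2. We prove **matching lower bounds** for all $n$, $T$ and $\kappa$ (Theorem 4).
3. We prove a **distribution-free comparison of population and empirical norms** on Hölder balls. Its remainder is $O(1/T)$ up to and including the critical dimension (Lemma A5).

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Structured Deep Neural Networks

The proof of (1) follows Farrell et al. (2021). For fully connected networks, Farrell et al. (2025) reach the rate $T^{-2p/(2p+d)}$ up to logarithms under general losses. For least squares with bounded weights, Ou & Bölcskei (2024) remove the logarithms when $p=d=1$, and Nagler (2026) does so for all $p$ and $d$. We use Nagler's approximation theorem, which builds on the very deep constructions of Yarotsky and of Siegel (2023).

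The rate $T^{-2p/(2p+d)}$ is therefore known in the absence of a cross-section. Our subject is how far below it a cross-section allows one to go.

### 2.2 Estimation with Graph Neural Networks

Wang et al. (2024) analyze node-level estimation through degree bounds and dependency graphs. Chen et al. (2026) study linear graph convolutions followed by a deep ReLU readout. They obtain the classical exponent, multiplied by logarithms and by the squared size of the receptive field. Both papers concern one observed graph, so the cost of learning a function of public instruments does not arise.

### 2.3 Clustered and Noiseless Regression

For repeated measurements, Yan et al. (2023) and Li (2026) obtain $T^{-1}+(nT)^{-2p/(2p+d)}$ up to logarithms. Their covariates are independent within a cluster, and the term $T^{-1}$ comes from a random effect. Shimizu (2024) studies kernel estimators with cluster-level regressors. Cai & Yuan (2011) find an interpolation term for curves sampled on a common grid.

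Our second term is the cost of noiseless regression from $T$ random points, a problem studied by Bauer et al. (2017). The optimistic rates of Srebro et al. (2010) give the corresponding norm comparison up to logarithms.

## 3 METHODOLOGY

### 3.1 Heterogeneous IPCA

Fix an undirected graph on $n$ nodes with adjacency matrix $A$. Let $\hat A=\tilde D^{-1/2}(A+\mathbb I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+\mathbb I$. We use only that $\hat A$ has nonnegative entries and $\|\hat A\|_{\rm op}\le1$.

The observations $V_1,\dots,V_T$ are i.i.d. copies of $V=(R,S,X)$. Here $R$ is the response, and $X=(Z,Y)$ with $Z\in[-1,1]^{n\times d_z}$ and $Y\in[-1,1]^m$. The matrix $S$ has $k$ rows and is common to all assets. A parameter function $\theta(X)\in\mathbb R^{n\times k}$ incurs the loss $\ell(V,\theta(X)S)$. There are two main cases.

- In the factor model $R_i=\alpha_i(X)+\lambda_i(X)^\top f+\epsilon_i$, take $\theta_i=(\alpha_i,\lambda_i^\top)$ and $S=(1,f^\top)^\top$. As in the theory of Anonymous (2026), $f$ is part of the sample.
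- For an arbitrary loss, take $S=\mathbb I_k$ and include $f$ in $R$.

Write $|\cdot|$ for the Euclidean norm. For a matrix with rows $a_i$, let $|a|_n^2=n^{-1}\sum_i|a_i|^2$. With $\mathbb E_T$ the sample mean over dates, put

$$\|h\|^2=\mathbb E|h(X)|_n^2,\qquad \|hS\|_T^2=\mathbb E_T|h(X)S|_n^2 .$$

The SGCN consists of an encoder and a head. The **encoder** $g_\beta$ has fixed depth $s$ and fixed width:

$$H^{(0)}=Z,\qquad H^{(l+1)}=\operatorname{ReLU}\big(H^{(l)}W_0^{(l)}+\hat AH^{(l)}W_1^{(l)}+\mathbf 1c^{(l)\top}\big).$$

A row-wise affine map followed by clipping gives $g_\beta(Z)\in[-1,1]^{n\times d_u}$. The parameter vector $\beta$ ranges over any prescribed set $\mathcal B$. The restriction $W_0^{(l)}=0$ gives the layers of Kipf & Welling (2017).

The **head** $\varphi:[-1,1]^d\to[-2,2]^k$, where $d=d_u+m$, is a fully connected ReLU network of width $J$ and depth $L$ with clipped outputs. The SGCN computes

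$$\theta_{\varphi,\beta}(X)_i=\varphi\big(g_\beta(Z)_i,Y\big).\tag{2}$$

Let $\Theta$ be the class of these functions with all weights and biases in $[-b,b]$. Unless stated otherwise, $b$ is a sufficiently large fixed constant.

The industry graphs of Anonymous (2026) are disjoint unions of cliques. On such a graph, the features are constant on each clique after one Kipf–Welling layer, and later multiplications by $\hat A$ do nothing. Hence a Kipf–Welling network of any depth has the form (2) with encoder $\hat AZ$.

### 3.2 Parameter Estimation

For a dependence level $\kappa\in[1,n]$, set

$$N=nT/\kappa,\qquad \varepsilon=N^{-\frac p{2p+d}},\qquad L=\big\lceil C_1N^{\frac d{4p+2d}}\big\rceil .$$

The width $J$ and the factor $C_1$ are the constants in Lemma A1(1). Note that $N\ge T$ and $L^2\asymp N\varepsilon^2=\varepsilon^{-d/p}$.

The $p$-th modulus of smoothness of the head is

$$\omega_p(\varphi,\varrho)=\sup\Big\{\Big|\sum_{j=0}^p(-1)^j\tbinom pj\varphi(x+jv)\Big|_\infty:\ |v|_\infty\le\varrho,\ \ x,\,x+pv\in[-1,1]^d\Big\}.$$

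The **stabilized SGCN** class $\Theta_{\rm st}\subset\Theta$ is defined by the single constraint

$$\omega_p(\varphi,\varepsilon^{1/p})\le(d^p+2^p)\,\varepsilon .\tag{3}$$

The size of the network limits how much noise it fits, while (3) controls its behavior between observed inputs.

An *empirical minimizer* over a class is any measurable $\hat\theta$ in that class whose empirical loss $\mathbb E_T\ell(V,\hat\theta(X)S)$ is within $\varepsilon^2$ of the infimum.

## 4 MAIN THEORETICAL RESULTS

### 4.1 Nonasymptotic Bound of Parameter Estimation

Let $p\ge1$ be an integer. Let $\mathcal W_a$ be the set of functions $[-1,1]^a\to\mathbb R^k$ whose coordinates have all weak derivatives of orders $0,\dots,p$ bounded by one.

Constants $c,C>0$ may depend on $p,k,d_z,d_u,m$, the encoder size, $b$ when it is finite, and the constants in the assumptions. They never depend on $n$, $T$, $\kappa$ or the graph.

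**Assumption 1.** *The loss is continuous in its second argument. Almost surely, for all $a,a'\in\{vS:v\in[-2,2]^{n\times k}\}$:*

*(1) $c_1|a-\theta^*(X)S|_n^2\le\mathbb E[\ell(V,a)-\ell(V,\theta^*(X)S)\mid X,S]\le c_2|a-\theta^*(X)S|_n^2$.*

*(2) Given $(X,S)$, the centered version of $\ell(V,a)-\ell(V,a')$ is sub-Gaussian with variance proxy $C_\ell^2\kappa|a-a'|_n^2/n$.*

*(3) $\|S\|_{\rm op}\le C_S$ and $\mathbb E[SS^\top\mid X]\succeq c_0\mathbb I_k$, where $0<c_0\le1\le C_S$.*

The Lipschitz and curvature conditions of Anonymous (2026, Assumption 1), written in the norm $|\cdot|_n$, imply this assumption with $S=\mathbb I_k$ and $\kappa=n$. Hoeffding's lemma gives part (2). Part (1) follows by applying their curvature condition to functions that equal $a$ on an arbitrary measurable set and $\theta^*$ elsewhere.

For the factor model with squared loss, parts (1) and (2) hold if $\mathbb E[e^{v^\top\epsilon}\mid X,f]\le e^{\kappa|v|^2/2}$ for all $v$. Independent sub-Gaussian errors therefore give $\kappa=O(1)$.

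**Assumption 2.** *$\theta^*(X)_i=\varphi^*(g_{\beta^*}(Z)_i,Y)$ for some $\varphi^*\in\mathcal W_d$ and $\beta^*\in\mathcal B$.*

For $n=1$ and the identity encoder, this is the Hölder condition behind (1) for continuous instruments. For $n>1$, some compatibility with the encoder is necessary, although Anonymous (2026) does not state one. On two adjacent nodes, a Kipf–Welling network sees only $Z_1+Z_2$, so it cannot learn the smooth target $\theta_i^*=Z_i$.

**Theorem 1.** *Let $0<\eta\le1$.*

*(1) In the metric $d_\infty(\theta,\theta')=\sup_x|\theta(x)-\theta'(x)|_n$, the class $\Theta$ has an $\eta$-net of log-cardinality at most $CL(L+\log(1/\eta))$.*

*(2) If $b=\infty$ and the supremum is restricted to any $T$ inputs, the same holds with $CL(L+\log(nT/\eta))$.*

The proof is in Appendix A.2. The next theorem does not need the constraint (3).

**Theorem 2.** *Under Assumptions 1 and 2, let $\hat\theta$ be an empirical minimizer over $\Theta$ or $\Theta_{\rm st}$. For every $\zeta>0$, with probability at least $1-e^{-\zeta}$,*

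$$\|(\hat\theta-\theta^*)S\|_T^2\le C\big(N^{-\frac{2p}{2p+d}}+\zeta/N\big).\tag{4}$$

*With the choice $\kappa=n$, also with probability at least $1-e^{-\zeta}$,*

$$\|\hat\theta-\theta^*\|^2\le C\big(T^{-\frac{2p}{2p+d}}+\zeta/T\big).\tag{5}$$

*For unrestricted weights ($b=\infty$), both bounds hold after adding $CL(\log\kappa)/N$.*

The proof is in Appendix A.3.

By (4), the in-sample error vanishes as $n/\kappa\to\infty$, even for fixed $T$. The main question is how much of this gain carries over to a new date. The answer depends on whether the asset-level instruments vary across assets in the following sense.

**Assumption 3.** *We have $m\ge1$, and for a constant $C_B\ge1$:*

*(1) Given $(Y,S)$, we can write $Z=z(\xi)$ for finitely many independent variables $\xi_j$, where*

$$|z(\xi)_i-z(\xi')_i|\le\sum_jB_{ij}\mathbb 1\{\xi_j\ne\xi_j'\},\qquad B_{ij}\ge0,\quad\|B\|_{\rm op}^2\le C_B\kappa .$$

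*(2) For $\beta\in\mathcal B$, let $\mu_\beta$ be the law of $(g_\beta(Z)_I,g_{\beta^*}(Z)_I)$ at an independent uniform node $I$. The conditional law of this pair given $(Y,S)$ lies between $C_B^{-1}\mu_\beta$ and $C_B\mu_\beta$.*

Assumption 3 holds on every graph and for every $\kappa$ if the rows of $Z$ are independent of each other and of $(Y,S)$. No degree bound or density is needed. Define

$$\rho_T(a)=T^{-\min\{1,\,2p/a\}},\qquad d_*=\begin{cases}m&\text{if Assumption 3 is imposed,}\\ d&\text{otherwise.}\end{cases}$$

**Theorem 3 (main result).** *Under Assumptions 1 and 2, let $\hat\theta$ be an empirical minimizer over $\Theta_{\rm st}$. For every graph, all $n,T\ge1$ and every $\zeta>0$, with probability at least $1-e^{-\zeta}$,*

$$\|\hat\theta-\theta^*\|^2\le C\Big\{(nT/\kappa)^{-\frac{2p}{2p+d}}+\rho_T(d_*)+\frac{\zeta+\mathbb 1\{d_*=2p\}\log T}T\Big\}.\tag{6}$$

*If Assumption 3 holds, or $d\ne2p$, or $\mathcal B$ is a singleton, then*

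$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big\{(nT/\kappa)^{-\frac{2p}{2p+d}}+\rho_T(d_*)\Big\}.\tag{7}$$

The proof is in Appendix A.4. The estimator is the same whether or not Assumption 3 holds.

Since $\rho_T(d_*)=o(T^{-2p/(2p+d)})$, the bound beats the rate of Section 2.1 whenever $T\to\infty$ and $n/\kappa\to\infty$. For example, take $p=2$, $d=8$, $m=4$, $\kappa=1$ and $n=T^2$ under Assumption 3. Then (1) gives $T^{-1/5}\log^8T$, the classical minimax rate is $T^{-1/3}$, and (7) gives $T^{-1}$.

### 4.2 Minimax Lower Bound

**Theorem 4.** *Suppose some encoder in $\mathcal B$ returns the first $d_u$ columns of $Z$. Let $c_1\le1\le c_2$, $C_\ell\ge7$ and $C_B\ge12d_z$, and use the squared loss. For all $n,T\ge1$ and $\kappa\in[1,n]$,*

$$\inf_{\tilde\theta}\ \sup\ \mathbb E\|\tilde\theta-\theta^*\|^2\ge c\Big\{(nT/\kappa)^{-\frac{2p}{2p+d}}+\rho_T(d_*)\Big\}.$$

*The infimum is over all estimators. The supremum is over laws with bounded responses that satisfy Assumptions 1–3 (for $d_*=m$) or Assumptions 1–2 (for $d_*=d$).*

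The proof is in Appendix A.5. For $d_u\le d_z$, the required encoder exists on every graph when self-weights $W_0$ are allowed. With Kipf–Welling layers it exists on the edgeless graph, so the rate is then optimal in the worst case over graphs.

### 4.3 Consequence for Inference

The asymptotic normality theorem of Anonymous (2026, Theorem 3) assumes $\|\hat\theta-\theta^*\|=o_{\mathbb P}(T^{-1/4})$. Bound (1) supplies this only when $p>d$. If $n/\kappa\asymp T^\gamma$ with $\gamma\ge0$, then (6) supplies it whenever

$$p>\max\Big\{\frac d{2+4\gamma},\ \frac{d_*}4\Big\}.$$

By Theorem 4, no estimator has worst-case risk $o(T^{-1/2})$ when this inequality fails. This concerns only the first-stage rate condition. The other hypotheses needed for inference must be checked separately.

## 5 CONCLUSION

The risk of HeterIPCA has two parts. Noise is averaged over $nT/\kappa$ effective observations, while dependence on public instruments must be interpolated from $T$ dates. A stabilized SGCN attains both limits on every graph.

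Our upper and lower bounds differ in one case. When $d=2p$, the encoder is learned and Assumption 3 is dropped, we obtain $(\log T)/T$ in place of $1/T$. Like (1), our results assume independent dates, observed factors, known smoothness and near-global minimization. The tuning also uses an upper bound on $\kappa$.

## A APPENDIX

### A.1 Preliminaries

Write $\mathcal N(\eta)$ for a covering number. By continuity, the suprema below can be taken over countable sets.

#### A.1.1 Known Results

**Lemma A1.**

*(1) (Nagler, 2026, Theorem 3.1, at fixed width, rescaled and applied to each coordinate.) There are constants $J,b_0,C_1$, depending only on $p,d,k$, with the following property. For $\varphi^*\in\mathcal W_d$, $0<\varepsilon\le1$ and $L\ge C_1\varepsilon^{-d/(2p)}$, some ReLU network of width $J$ and depth $L$, with parameters in $[-b_0,b_0]$, approximates every coordinate of $\varphi^*$ uniformly within $\varepsilon$.*

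*(2) (Kolmogorov & Tikhomirov, 1959.) In the supremum norm, $\mathcal W_a$ satisfies $\log\mathcal N(\eta)\le C\eta^{-a/p}$.*

*(3) (Johnen & Scherer, 1977.) For continuous $\varphi$ on $[-1,1]^d$ and $0<\varrho\le1$, there is $\psi$ with*

$$\|\varphi-\psi\|_\infty+\varrho^p\max_{|\alpha|_1=p}\|D^\alpha\psi\|_\infty\le C\omega_p(\varphi,\varrho).$$

*(4) (Warren, 1968.) Any $M$ polynomials of degree at most $D$ in $v$ real variables produce at most $(CMD)^v$ sign vectors.*

*(5) (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6.) Suppose $G(\theta)-G(\theta')$ is centered and sub-Gaussian with variance proxy $\lambda^2\operatorname{dist}(\theta,\theta')^2$, on a set of diameter at most $D$. With probability at least $1-2e^{-u^2}$,*

$$\sup_{\theta,\theta'}|G(\theta)-G(\theta')|\le C\lambda\Big(\int_0^D\sqrt{\log\mathcal N(\eta)}\,d\eta+uD\Big).$$

*(6) (Györfi et al., 2002, Theorem 11.2.) For a class of real functions bounded in absolute value by $M$,*

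$$\mathbb P\big\{\exists g:\ (\mathbb Eg^2)^{1/2}-2(\mathbb E_Tg^2)^{1/2}>\eta\big\}\le3\,\mathbb E\mathcal N(\sqrt2\eta/24)\,e^{-T\eta^2/(288M^2)},$$

*where $\mathcal N$ refers to the empirical $L_2$ metric on $2T$ sample points.*

#### A.1.2 Concentration on the Graph

**Lemma A2.** *If $b<\infty$, then for all encoder parameters and inputs,*

$$|g_\beta(Z)-g_{\beta'}(Z)|_n\le C|\beta-\beta'|_\infty,\qquad |g_\beta(Z)_i-g_\beta(Z')_i|\le C\sum_j\big((\mathbb I+\hat A)^s\big)_{ij}|Z_j-Z_j'| .$$

*Proof.* ReLU and clipping are 1-Lipschitz, and $|\hat AH|_n\le|H|_n$. Hence $|H^{(l)}|_n\le C$ for $l\le s$. A change of parameters gives

$$|H^{(l+1)}-H'^{(l+1)}|_n\le C|H^{(l)}-H'^{(l)}|_n+C|\beta-\beta'|_\infty .$$

For a change of input, let $v^{(l)}$ be the vector of row-wise distances at layer $l$. Since $\hat A$ is nonnegative, $v^{(l+1)}\le C(\mathbb I+\hat A)v^{(l)}$ entrywise. Iterate both inequalities and apply the output map. □

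**Lemma A3.** *Let $F\ge0$ be a function of independent variables $\xi_j$. Suppose that for each $\xi$ there is a nonnegative vector $\alpha(\xi)$ with $|\alpha(\xi)|\le\lambda$ and*

$$F(\xi)-F(\xi')\le\sum_j\alpha_j(\xi)\mathbb 1\{\xi_j\ne\xi_j'\}\quad\text{for all }\xi'.$$

*Then $(\mathbb EF^2)^{1/2}\le F+\lambda(4+u)$ with probability at least $1-2e^{-u^2/4}$.*

*Proof.* A point with $F\ge a+\lambda u$ has convex distance at least $u$ from $\{F\le a\}$. The convex distance inequality of Talagrand (1995) therefore gives

$$\mathbb P(F\le a)\,\mathbb P(F\ge a+\lambda u)\le e^{-u^2/4}.$$

So each tail at distance $\lambda u$ from a median $M$ has probability at most $2e^{-u^2/4}$. Integration gives $\mathbb E(F-M)^2\le16\lambda^2$, and hence $(\mathbb EF^2)^{1/2}\le M+4\lambda$. Combine this with the lower tail. □

#### A.1.3 Norm Comparison by Level Sets

**Lemma A4.** *Let $\mathcal G$ be a uniformly bounded class of nonnegative functions. Suppose $\log\mathcal N(\eta)\le C\eta^{-a/p}$ in the supremum norm for $\eta\le1$. With probability at least $1-e^{-\zeta}$,*

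$$\sup_{g\in\mathcal G}\big(\mathbb Eg^2-48\,\mathbb E_Tg^2\big)\le C\Big(\rho_T(a)+\frac{\zeta+\mathbb 1\{a=2p\}\log T}T\Big).$$

*Proof.* Rescale so that $g\le1$. Put $\delta_j=2^{-j}$, and let $\mathcal G_j$ be a minimal $\delta_j/4$-net.

Write $\mathbb P_T$ for the empirical measure. For a fixed event $E$ we have $\mathbb Ee^{-T\mathbb P_T(E)}\le e^{-T\mathbb P(E)/2}$. Hence $\mathbb P(E)\le2\mathbb P_T(E)+2u/T$ with probability at least $1-e^{-u}$.

Apply this to all events $\{g'>3\delta_j/4\}$ with $g'\in\mathcal G_j$ and $j\ge1$, using $u_j=\log|\mathcal G_j|+j+\zeta$. The total failure probability is at most $e^{-\zeta}$. If $g'\in\mathcal G_j$ is within $\delta_j/4$ of $g$, then

$$\{g>\delta_j\}\subset\{g'>3\delta_j/4\}\subset\{g>\delta_j/2\}.$$

Thus $\mathbb P(g>\delta_j)\le2\mathbb P_T(g>\delta_j/2)+2u_j/T$ for all $g$ and $j$. Pointwise,

$$g^2\le\delta_{j_0}^2+4\sum_{j=1}^{j_0}\delta_j^2\mathbb 1\{g>\delta_j\},\qquad\sum_j\delta_j^2\mathbb 1\{g>\delta_j/2\}\le6g^2 .$$

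Therefore

$$\mathbb Eg^2\le48\,\mathbb E_Tg^2+\delta_{j_0}^2+\frac CT\Big(1+\zeta+\sum_{j=1}^{j_0}\delta_j^{2-a/p}\Big).$$

Take the least $j_0\ge1$ with $\delta_{j_0}^2\le\rho_T(a)$. The last sum is $O(1)$ if $a<2p$, is $O(1+\log T)$ if $a=2p$, and is $O(T\rho_T(a))$ if $a>2p$. □

#### A.1.4 Norm Comparison in the Critical Dimension

When $a=2p$, every scale contributes $1/T$ in Lemma A4. To remove the resulting logarithm, we show that a dyadic cube contributes appreciably only if much of it contains no sample point. Such cubes have bounded total volume over all scales.

The proof uses two familiar devices: barycentric spanners (Awerbuch & Kleinberg, 2008) and a Carleson packing argument for porous sets (see David & Semmes, 1993).

**Lemma A5.** *Let $1\le a\le2p$. Let $(Y_t,S_t)$ be i.i.d., with $Y\in[-1,1]^a$, $\|S\|_{\rm op}\le C_S$ and $\mathbb E[SS^\top\mid Y]\succeq c_0\mathbb I_k$. Then*

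$$\mathbb E\sup_{h\in\mathcal W_a}\Big(\mathbb E|h(Y)|^2-C\,\mathbb E_T|h(Y)S|^2\Big)\le C/T .$$

*Proof.* We first prove a fixed-design statement. Let $y_1,\dots,y_T$ be arbitrary points. Let the $S_t$ be independent, with $\|S_t\|_{\rm op}\le C_S$ and $\mathbb ES_tS_t^\top\succeq(c_0/2)\mathbb I_k$. We claim that

$$\mathbb E\sup_{h\in\mathcal W_a}\sum_t\big(|h(y_t)|^2-C'|h(y_t)S_t|^2\big)\le C.\tag{8}$$

Let $\mathcal P$ be the space of $\mathbb R^k$-valued polynomials of degree less than $p$. Let $\nu$ be the dimension of its scalar version.

**Part ①: Witness sets.** For a unit row vector $v$, the variable $|vS_t|^2$ is at most $C_S^2$ and has mean at least $c_0/2$. So it exceeds $c_0/4$ with probability at least $\pi_0=c_0/(4C_S^2)$. With $K_0=2/\sqrt{c_0}$, it follows that $\mathbb P(|vS_t|>1)\ge\pi_0$ whenever $|v|\ge K_0$.

Fix $\gamma>0$ and a deterministic index set $I$ with $|I|\le l$. With probability at least $1-Ce^{-cl}$, every $q\in\mathcal P$ satisfies

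$$\#\{t\in I:|q(y_t)|\ge K_0\}\ge\gamma l\ \Longrightarrow\ \#\{t\in I:|q(y_t)S_t|>1\}\ge\gamma\pi_0l/2.\tag{9}$$

To see this, note that $|q(y_t)S_t|^2-1$ is quadratic in the coefficients of $q$. By Lemma A1(4), these quantities have at most $(Cl)^{k\nu}$ sign vectors on $I$. Symmetrization and the maximal inequality for finite classes show that the largest deviation of the second count from its mean has expectation at most $C\sqrt{l\log(2l)}$. Changing one $S_t$ changes this deviation by at most one. McDiarmid's inequality gives (9) for large $l$, and enlarging $C$ covers small $l$.

**Part ②: Arbitrary cubes.** Partition $[-1,1]^a$ into nested dyadic cubes. A cube $Q$ at level $j\ge0$ has normalized volume $|Q|=2^{-ja}$. For large constants $K$ and $C_2$, define

$$u_Q(q)=\#\{t:y_t\in Q,\ |q(y_t)|>K\},\qquad o_Q(q)=\#\{t:y_t\in Q,\ |q(y_t)S_t|>1\},$$

$$D_Q=\sup_{q\in\mathcal P}\big(u_Q(q)-C_2\,o_Q(q)\big)\ge0 .$$

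If $Q$ contains no sample point, then $D_Q=0$.

Let $E_l$ be the event that $u_Q(q)\ge l$ implies $C_2o_Q(q)\ge l$ for all $q$. We show that $\mathbb P(E_l^c)\le Ce^{-cl}$. We may assume that $l\ge2\nu$ and that $y_t\in Q$ for at least $l$ indices.

Consider the evaluation functionals at these points on scalar polynomials. Choose among them a basis of their span with maximal determinant in absolute value. By Cramer's rule, each of the functionals is a combination of this block of at most $\nu$ functionals, with coefficients in $[-1,1]$. Remove the block and repeat, until there are $\lfloor(l-1)/\nu\rfloor\ge l/(2\nu)$ blocks. Their union $I$ is deterministic and has fewer than $l$ indices.

If $u_Q(q)\ge l$, some index $t\notin I$ has $y_t\in Q$ and $|q(y_t)|>K$. Every block then contains an index at which $|q|>K/\nu$. For $K\ge\nu K_0$ and $C_2$ large, (9) with $\gamma=1/(2\nu)$ gives the bound on $\mathbb P(E_l^c)$. In particular,

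$$\mathbb ED_Q\le\sum_{l\ge1}l\,\mathbb P(E_l^c)\le C.\tag{10}$$

**Part ③: Well-filled cubes.** Call $Q$ *$r$-full* if at least half of its $M=2^{ra}$ descendants $r$ levels below contain a sample point.

There is a constant $K_1$ such that every $q\in\mathcal P$ satisfies $|q|\ge2\sup_Q|q|/K_1$ on at least three quarters of the volume of $Q$. This follows by rescaling and compactness of the unit sphere of $\mathcal P$, since the zero set of a nonzero polynomial is null.

By equivalence of norms on $\mathcal P$, the oscillation of $q$ on each descendant is at most $C2^{-r}\sup_Q|q|$. So there is a constant $r_0\ge1$ such that, for $r\ge r_0$, we have $|q|\ge\sup_Q|q|/K_1$ throughout at least $3M/4$ of the descendants.

Suppose $Q$ is $r$-full with $r\ge r_0$. Form $I$ by taking one index from each occupied descendant, and fix $K=K_0\max\{\nu,K_1\}$. If $u_Q(q)\ge1$, then $\sup_Q|q|>K$. Hence $|q|\ge K_0$ at $M/4$ or more indices of $I$.

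Let $E'$ be the event that $u_Q(q)\ge1$ implies $C_2o_Q(q)\ge M$ for all $q$. By (9) with $l=M$ and $\gamma=1/4$, we have $\mathbb P(E'^c)\le Ce^{-cM}$ for $C_2$ large. Separating the cases $u_Q(q)\le M$ and $u_Q(q)>M$ gives

$$\mathbb ED_Q\le M\,\mathbb P(E'^c)+\sum_{l>M}l\,\mathbb P(E_l^c)\le Ce^{-cM}.\tag{11}$$

**Part ④: Packing.** For an occupied cube $Q$, let $r(Q)$ be the least $r\ge r_0$ such that $Q$ is not $r$-full. It is finite because there are finitely many points. By (10) and (11), $\mathbb ED_Q\le C\exp(-c2^{r(Q)})$.

For $y$ outside the sample, let $j(y)$ be the first level at which the cube containing $y$ is empty. Suppose $Q$ is occupied, has level $j$, and has $r(Q)=r$. Then $j<j(y)\le j+r$ on at least half of $Q$. Each $y$ satisfies these inequalities for at most $r$ levels $j$. Integrating over $y$ gives $\sum_{Q:r(Q)=r}|Q|\le2r$. Hence

$$\sum_Q|Q|\,\mathbb ED_Q\le C\sum_{r\ge r_0}r\,e^{-c2^r}\le C.\tag{12}$$

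**Part ⑤: Summing over scales.** Let $h\in\mathcal W_a$. On each cube $Q$ of level $j$, a Taylor polynomial $q_Q\in\mathcal P$ satisfies $|h-q_Q|\le\delta_j:=C_32^{-jp}$, where we take $C_3\ge\sqrt k$. Put $\tau_j=2C_S\delta_j$. On $Q$,

$$|h|>(K+1)\tau_j\ \Rightarrow\ |q_Q|>K\tau_j,\qquad |q_QS_t|>\tau_j\ \Rightarrow\ |hS_t|>\tau_j/2 .$$

Apply the definition of $D_Q$ to $q_Q/\tau_j$ and sum over the cubes of level $j$:

$$\#\{t:|h(y_t)|>(K+1)\tau_j\}\le C_2\,\#\{t:|h(y_t)S_t|>\tau_j/2\}+\sum_{Q\text{ at level }j}D_Q .$$

Multiply by $\tau_j^2$ and sum over $j\ge0$. The $\tau_j$ are geometric and $|h|\le\tau_0$, so the left side is at least $c\sum_t|h(y_t)|^2$. The first term on the right is at most $C\sum_t|h(y_t)S_t|^2$. Since $a\le2p$, we have $\tau_j^2\le C|Q|$ at level $j$. The last term is therefore at most $C\sum_Q|Q|D_Q$, which does not depend on $h$. Now (12) proves (8).

**Part ⑥: Random design.** Let $\chi_t$ be independent fair $\{0,1\}$ variables, independent of the data, and put $T_0=\sum_t(1-\chi_t)$. Conditionally on the $Y_t$, apply (8) to the matrices $\chi_tS_t$.

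Drop the positive terms with $\chi_t=1$. Then use Jensen's inequality to integrate out the observations with $\chi_t=0$:

$$\mathbb E\sup_h\Big(T_0\,\mathbb E|h(Y)|^2-C'\sum_{t:\chi_t=1}|h(Y_t)S_t|^2\Big)\le C .$$

Extending the last sum to all $t$ can only decrease the supremum, which stays nonnegative because $0\in\mathcal W_a$. The event $T_0\ge T/2$ is independent of the data and has probability at least $1/2$. Restrict to this event and divide by $T/2$. □

### A.2 Proof of Theorem 1

The SGCN has at most $CL$ parameters.

(1) A head of fixed width with bounded weights is $e^{CL}$-Lipschitz in its input and in its parameters, by induction over layers. By Lemma A2, the map from all parameters to $(\Theta,d_\infty)$ is then $e^{CL}$-Lipschitz. An $\eta e^{-CL}$-net of the parameter set gives the claim.

(2) We use the counting method of Goldberg & Jerrum (1995). First partition the encoder's parameter space, layer by layer, according to the states of all ReLUs and clipping operations on the $T$ inputs. Each step involves at most $CnT$ polynomials of bounded degree in a bounded number of variables. By Lemma A1(4), there are at most $(CnT)^C$ pieces. On each piece, the encoder outputs are polynomials of degree at most $s+1$.

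Fix a piece. For each of the $nT$ node–date pairs and each of the $2^{JL}$ on/off assignments to the units of the head, list:

- all pre-activations;
- all unclipped outputs minus each point of an $\eta/\sqrt k$-grid of $[-2,2]$.

These are at most $CnT2^{JL}(L+1/\eta)$ polynomials, of degree at most $L+s+2$. Their signs determine the true activation pattern, layer by layer. Hence they determine each clipped output within $\eta/\sqrt k$. Lemma A1(4) bounds the logarithm of the number of sign vectors by $CL(L+\log(nT/\eta))$. □

### A.3 Proof of Theorem 2

Put $\Lambda=L^2$ if $b<\infty$, and $\Lambda=L^2+L\log\kappa$ otherwise. We have $\log(nT)=\log N+\log\kappa$ and $\log(eN)\le CL$. Theorem 1 therefore bounds the empirical entropy at scale $\eta$ by $C(\Lambda+L\log_+(1/\eta))$.

**Part ①: Approximation.** Let $\varphi^\circ$ be the network from Lemma A1(1), and put $\theta^\circ=\theta_{\varphi^\circ,\beta^*}$. Since $\varepsilon\le1$, clipping does not change $\varphi^\circ$.

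We have $\omega_p(\varphi^*,\varrho)\le d^p\varrho^p$. A uniform error of $\varepsilon$ adds at most $2^p\varepsilon$ to this modulus. So $\varphi^\circ$ satisfies (3), and $\theta^\circ\in\Theta_{\rm st}$.

**Part ②: Empirical norm.** Condition on all $(X_t,S_t)$. Let $G(\theta)$ be the empirical loss minus its conditional mean. By Assumption 1(2), its increments have variance proxy $C_\ell^2\|(\theta-\theta')S\|_T^2/N$.

Write $\iota(\theta)=\|(\theta-\theta^\circ)S\|_T$. Assumption 1(1) and approximate minimality give

$$\iota(\hat\theta)^2\le C\varepsilon^2+C|G(\hat\theta)-G(\theta^\circ)|.\tag{13}$$

Let $r_j=2^j\sqrt{(\Lambda+\zeta)/N}$ for $j\ge0$. Since $r_j\ge N^{-1/2}$, the entropy integral of $\{\iota\le r_j\}$ is at most $Cr_j\sqrt\Lambda$. Apply Lemma A1(5) with $u^2=\zeta+j+2$ and take a union bound. With probability at least $1-e^{-\zeta}$,

$$\sup_{\iota(\theta)\le r_j}|G(\theta)-G(\theta^\circ)|\le Cr_jr_0\sqrt{1+j}\qquad\text{for all }j\ge0 .$$

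Let $j$ be the least index with $\iota(\hat\theta)\le r_j$. If $j\ge1$, then (13) and $\varepsilon\le Cr_0$ give $4^{j-1}\le C+C2^j\sqrt{1+j}$. Hence $j\le C$ and $\iota(\hat\theta)\le Cr_0$. Together with Part ①, this proves (4).

**Part ③: Population norm.** Let $\kappa=n$, so that $N=T$. Apply Lemma A1(6) to the bounded functions $g=|(\theta-\theta^*)(X)S|_n$, with $\eta^2=C(\Lambda+\zeta)/T$ and $C$ large. Assumption 1(3) gives $\mathbb Eg^2\ge c_0\|\theta-\theta^*\|^2$. Combining this with (4) proves (5).

Here and below, a fixed number of failure events is handled by adding a constant to $\zeta$. □

### A.4 Proof of Theorem 3

**Part ①: Reduction to smooth heads.** Apply Lemma A1(3) with $\varrho=\varepsilon^{1/p}$. Every head satisfying (3) is uniformly within $C\varepsilon$ of a function $\psi$ whose values and $p$-th derivatives are bounded by a constant. The interpolation inequality for intermediate derivatives then gives $\psi\in C_0\mathcal W_d$, where we take $C_0\ge1$. Define

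$$\mathcal H=\{\theta_{\psi,\beta}-\theta^*:\ \psi\in C_0\mathcal W_d,\ \beta\in\mathcal B\}.$$

These functions $\psi$ are uniformly Lipschitz. Lemmas A1(2) and A2 thus give, for $\eta\le1$,

$$\log\mathcal N(\eta,\mathcal H,d_\infty)\le C\eta^{-d/p}+C\log(C/\eta)\le C\eta^{-d/p}.\tag{14}$$

For a sufficiently large constant $C_4$, put

$$\Delta=\sup_{h\in\mathcal H}\big(\|h\|^2-C_4\|hS\|_T^2\big)\ge0 .$$

Since $\hat\theta-\theta^*$ is within $C\varepsilon$ of $\mathcal H$ in $d_\infty$,

$$\|\hat\theta-\theta^*\|^2\le C\big(\varepsilon^2+\|(\hat\theta-\theta^*)S\|_T^2+\Delta\big).\tag{15}$$

Theorem 2 bounds the middle term, so it remains to bound $\Delta$.

**Part ②: Arbitrary dependence.** Apply Lemma A4 with $a=d$ to the functions $g=|h(X)S|_n$, $h\in\mathcal H$. The entropy condition is (14), and $\mathbb Eg^2\ge c_0\|h\|^2$. Since $N\ge T$, (15) gives (6) with $d_*=d$. Integrating over $\zeta$ gives (7) when $d\ne2p$.

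Now suppose $d=2p$ and $\mathcal B=\{\beta^*\}$. Then $h(X)_i=(\psi-\varphi^*)(g_{\beta^*}(Z)_i,Y)$. For each fixed $i$, apply Lemma A5 to the inputs $(g_{\beta^*}(Z_t)_i,Y_t)$. A supremum of averages over $i$ is at most the average of the suprema. Hence $\mathbb E\Delta\le C/T$, and (7) follows.

**Part ③: Averaging over the cross-section.** From now on, impose Assumption 3. Condition on all $(Y_t,S_t)$ and define the seminorm

$$\|h\|_\circ^2=\frac1T\sum_t\mathbb E\big[\,|h(Z_t,Y_t)S_t|_n^2\ \big|\ Y_t,S_t\big].$$

Fix $h\in\mathcal H$, and put $a_{ti}(\xi)=|h(Z_t,Y_t)_iS_t|$, where $\xi=(\xi_{tj})$ collects the independent variables of all dates. Lemma A2 and Assumption 3(1) give

$$|a_{ti}(\xi)-a_{ti}(\xi')|\le\sum_j(M_t)_{ij}\mathbb 1\{\xi_{tj}\ne\xi_{tj}'\},\qquad M_t=C(\mathbb I+\hat A)^sB_t .$$

Each $M_t$ is nonnegative, and $\|M_t\|_{\rm op}\le C\sqrt\kappa$ on every graph.

Let $F=(\sum_{t,i}a_{ti}^2)^{1/2}=\sqrt{nT}\,\|hS\|_T$. If $F(\xi)>0$, put $w_{ti}=a_{ti}(\xi)/F(\xi)$. By the Cauchy–Schwarz inequality,

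$$F(\xi)-F(\xi')\le\sum_{t,i}w_{ti}\big(a_{ti}(\xi)-a_{ti}(\xi')\big)\le\sum_{t,j}(M_t^\top w_t)_j\,\mathbb 1\{\xi_{tj}\ne\xi_{tj}'\}.$$

The coefficient vector has norm at most $C\sqrt\kappa$. If $F(\xi)=0$, zero coefficients suffice. By Lemma A3, with probability at least $1-2e^{-u^2/4}$,

$$\|h\|_\circ\le\|hS\|_T+C(4+u)/\sqrt N .$$

By (14), $\mathcal H$ has an $\varepsilon$-net of log-cardinality at most $CN\varepsilon^2$. Both seminorms above are $C_S$-Lipschitz with respect to $d_\infty$. A union bound over the net shows that, with probability at least $1-e^{-\zeta}$,

$$\sup_{h\in\mathcal H}\big(\|h\|_\circ^2-2\|hS\|_T^2\big)\le C(\varepsilon^2+\zeta/N).\tag{16}$$

**Part ④: Interpolating the public instruments.** Let $h=\theta_{\psi,\beta}-\theta^*$. For a pair $w=(v,v^*)$ of encoded features, define the slice

$$h_w(y)=\psi(v,y)-\varphi^*(v^*,y).$$

Every slice lies in $(C_0+1)\mathcal W_m$, a ball of functions of only $m$ variables. For a sufficiently large constant $C_5$, put

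$$\Delta_Y=\sup_{g\in(C_0+1)\mathcal W_m}\big(\mathbb E|g(Y)|^2-C_5\,\mathbb E_T|g(Y)S|^2\big).$$

Use the upper and then the lower comparison in Assumption 3(2):

$$\begin{aligned}\|h\|^2&\le C_B\int\mathbb E|h_w(Y)|^2\,\mu_\beta(dw)\\&\le C_BC_5\int\mathbb E_T|h_w(Y)S|^2\,\mu_\beta(dw)+C_B\Delta_Y\\&\le C_B^2C_5\|h\|_\circ^2+C_B\Delta_Y .\end{aligned}\tag{17}$$

The tower property gives $\mathbb E[SS^\top\mid Y]\succeq c_0\mathbb I_k$. Apply Lemma A4 with $a=m$ to the functions $|g(Y)S|$. With probability at least $1-e^{-\zeta}$,

$$\Delta_Y\le C\Big(\rho_T(m)+\frac{\zeta+\mathbb 1\{m=2p\}\log T}T\Big).$$

Combining this with (4) and (15)–(17) proves (6) with $d_*=m$.

Finally, $\mathbb E\Delta_Y\le C\rho_T(m)$ for every $m\ge1$. This follows by integrating the last bound when $m\ne2p$, and from Lemma A5 when $m=2p$. Integrating the tails in (4) and (16) now proves (7). □

### A.5 Proof of Theorem 4

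Take $S=\mathbb I_k$ and the encoder in the statement. Set all but the first output coordinate to zero, so that we may assume $k=1$. It suffices to prove each of the two terms separately.

Split $[-1,1]^a$ into $M^a$ equal cubes. In each cube, place a rescaled copy of a fixed smooth bump supported in its interior, with height $cM^{-p}$ at the center. For small $c$, every signed sum $\varphi_\omega$ of these bumps, $\omega\in\{-1,1\}^{M^a}$, belongs to $\mathcal W_a$.

**Part ①: The noise term.** Divide the nodes into $G=\lfloor n/\kappa\rfloor$ groups, each of size at most $3\kappa$. The nodes in a group share one uniformly distributed row of $Z$. These rows are independent of each other and of a uniform $Y$. Each group also shares one response in $\{-2,2\}$ with conditional mean $\theta_i^*(X)$, independently across groups given $X$.

Assumption 1(1) holds for the squared loss. Hoeffding's lemma and the Cauchy–Schwarz inequality give the variance proxy $48\kappa|a-a'|_n^2/n$ in Assumption 1(2). When $m\ge1$, Assumption 3 holds with $B_{ig}=2\sqrt{d_z}\,\mathbb 1\{i\text{ is in group }g\}$, because $\|B\|_{\rm op}^2\le12d_z\kappa$.

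Use bumps in $d$ variables with $M=\lceil C_6N^{1/(2p+d)}\rceil$. The Varshamov–Gilbert lemma gives $2^{M^d/8}$ sign vectors at pairwise Hamming distance at least $M^d/8$. Each node's input is uniform on $[-1,1]^d$, so the corresponding targets have pairwise squared distance at least $cM^{-2p}$.

The response probabilities lie in $[1/4,3/4]$. Hence the Kullback–Leibler divergence between any two sample laws is at most

$$CGTM^{-2p}\le CNM^{-2p}\le CC_6^{-(2p+d)}M^d .$$

For $C_6$ large, Fano's inequality (Tsybakov, 2009, Chapter 2) gives a risk of at least $cM^{-2p}\ge cN^{-2p/(2p+d)}$.

**Part ②: The interpolation term.** Use noiseless responses $R=\theta^*(X)$, so that Assumption 1 holds for every $\kappa$.

- For $d_*=m$, take $Z=0$ and let the target depend only on $W=Y$. Assumption 3 holds.
- For $d_*=d$, make all rows of $Z$ equal. Let $W$ consist of their first $d_u$ coordinates together with $Y$.

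In both cases, each date reveals only one pair $(W_t,\varphi_\omega(W_t))$, with $W_t\in[-1,1]^{d_*}$. Give $\omega$ independent uniform signs, and let $W$ equal the $j$-th cube center with probability $\pi_j$. If a center is not sampled, its sign remains uniform given the data. The Bayes risk is therefore at least

$$cM^{-2p}\sum_j\pi_j(1-\pi_j)^T .$$

Taking $M=\lceil(2T)^{1/d_*}\rceil$ and uniform $\pi$ gives $cT^{-2p/d_*}$. Taking $M=2$ and $\pi_1=1/(2T)$ gives $c/T$. The larger of these two bounds is $c\rho_T(d_*)$. □
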